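\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mW}{\mathbb{W}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\bK}{\mathbf{K}}
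\newcommand{\bH}{\mathbf{H}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}

\title[Normal fluctuations of nonlinear filtering]{Normal fluctuations of nonlinear filtering for multiscale McKean-Vlasov stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear filter for the slow part of a multiscale McKean-Vlasov system whose slow diffusion and observation function depend on the fast part. Qiao and Wei showed that it is weakly approximated by the averaged filter. We determine the error of this approximation on a finite horizon, under weaker assumptions than theirs: Lipschitz coefficients, a bounded observation function, a dissipative fast part, and a uniformly elliptic slow part whose drift and diffusion matrix have Lipschitz gradients in the slow state. For bounded Lipschitz test functions and positive times, the error is an explicit term of size $\sqrt\e$ plus a remainder $O(\e|\ln\e|^{5/2})$. We construct a reduced filter whose whole error obeys the latter bound. We then prove that the error of the averaged filter, divided by $\sqrt\e$, has a mixed normal limit, and we characterize when this limit vanishes identically. Under additional smoothness and boundedness conditions, the fast part may also depend on the slow state.
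\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$, and let $B,W,V$ be independent standard Brownian motions of dimensions $n,m,l$ on a probability space $(\Omega,\mathcal F,\mP)$. This paper is about the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,\mu^\e_t,Z^\e_t)\dif t+\s_1(X^\e_t,\mu^\e_t,Z^\e_t)\dif B_t,&&X^\e_0=x_0\in\mR^n,\\
\dif Z^\e_t&=\frac1\e b_2(\mu^\e_t,Z^\e_t)\dif t+\frac1{\sqrt\e}\s_2(\mu^\e_t,Z^\e_t)\dif W_t,&&Z^\e_0=z_0\in\mR^m,
\end{aligned}\right.
\end{equation}
where $0\le t\le T$ and $\mu^\e_t$ is the law of $X^\e_t$.

As $\e\to0$, the slow part $X^\e$ is described by an average equation. Without distribution dependence, this goes back to Khasminskii \cite{Kh}; see Pardoux and Veretennikov \cite{PV} for the approach by Poisson equations. For McKean-Vlasov systems, R\"ockner, Sun and Xie \cite{RSX} found the strong rate when $\s_1$ does not depend on $z$. Weak rates for regular functionals of the law are proved in \cite{BS,HLX,LWX}.

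Now suppose that the system is seen only through
\begin{equation}\label{obs}
Y^\e_t=V_t+\int_0^th(X^\e_s,\mu^\e_s,Z^\e_s)\dif s.
\end{equation}
One would like to replace the filter $\pi^\e_t$ of $(X^\e_t,\mu^\e_t)$ by the filter $\bar\pi_t$ of the average equation, fed with the same data. Without distribution dependence, Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY} bounded the error by $C\sqrt\e$. They use $C^4_b$ test functions and coefficients with seven or eight derivatives in the slow variable. Beeson, Namachchivaya and Perkowski \cite{BNP} extended this bound to correlated noise. For McKean-Vlasov signals, convergence theorems were obtained in \cite{QW0,QW,QZ}. In particular, the main theorem of Qiao and Wei \cite[Theorem 3.2]{QW} treats \eqref{sys}-\eqref{obs} and gives weak convergence, without a rate.

Under the assumptions $(\bH_1)$-$(\bH_4)$ below, which are weaker than those of that theorem, we improve it in two ways. Both concern bounded Lipschitz test functions and times $t\in(0,T]$.

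$\bullet$ We expand $\pi^\e_t-\bar\pi_t$ up to a remainder $O(\e|\ln\e|^{5/2})$ in every $L^q$, $q<\infty$. Adding an explicit memory term to the averaged observation function gives a reduced filter whose whole error obeys this bound.

$\bullet$ We prove a central limit theorem for $\e^{-1/2}(\pi^\e_t-\bar\pi_t)$, with convergence of moments. It gives the exact asymptotic constant of the error, and a necessary and sufficient condition for the rate $\sqrt\e$ to be attained.

Let us compare these results with the closest earlier ones. Papanicolaou and Spiliopoulos \cite{PS} proved a central limit theorem for the log-likelihood when the hidden process is purely fast and its generator has an orthonormal basis of eigenfunctions. There is no hidden slow part in their model. Our Lemma \ref{duh} plays the role of their Duhamel formula for eigenfunctions. Berry and Harlim \cite{BH} constructed reduced filters of higher order for linear Gaussian systems in which only the slow variable is observed. The term of size $\sqrt\e$ found here is absent in that situation, because it is caused by the dependence of $h$ on $z$. To our knowledge, the expansion and the limit theorem are new even without distribution dependence.

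For smooth coefficients and test functions, and under some boundedness conditions, we also let $b_2,\s_2$ depend on $X^\e$ (Theorem \ref{coupled}). Such a dependence is allowed in \cite{INPY} and excluded in \cite{QW}. We do not cover the weaker recurrence condition of \cite{INPY}, correlated noise, or dependence on the law of the fast part as in \cite{HLX,LWX}.

The question has a statistical motivation. The squared $L^2$ distance from an estimator to $\pi^\e_t(F)$ is its excess mean square error. Our results give the coefficient of $\e$ in this excess for the averaged filter. They also reduce the excess to $O(\e^2|\ln\e|^5)$ without filtering the fast part. The proofs use no Poisson equation and no derivative with respect to the measure. As in \cite{HLX}, we view the system as a non-autonomous SDE. Regularity comes from the integration by parts method of Bismut and Elworthy-Li \cite{Bi,EL}.

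Section \ref{pre} contains notations and assumptions, and Section \ref{main} the main results. These are proved in Sections \ref{pf1}-\ref{pf4}. Section \ref{exam} gives an example, and two derivative estimates are proved in Section \ref{app}.

Constants $C$ may change from line to line. They depend on $T,x_0,z_0$, the dimensions, the bounds in the assumptions, the size of the coefficients at the origin and the integrability exponent in use, but not on $\e$.

\section{Preliminary}\label{pre}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and sum over repeated indices. The space $\cP_2(\mR^n)$ of probability measures with $\|\mu\|^2:=\mu(|\cdot|^2)<\infty$ carries the $L^2$-Wasserstein distance $\mW_2$. Put $\|F\|_{BL}:=\sup|F|+\operatorname{Lip}(F)$ and $\|f\|_{C^k_b}:=\sum_{j\le k}\sup|\nabla^jf|$.

We regard filters as functionals of the observation path. Let $\mQ$ be the Wiener measure on $C([0,T],\mR^l)$ and $Y$ the coordinate process. Under $\mP\otimes\mQ$, the process $Y$ is a Brownian motion independent of $(B,W)$. Set
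\[
\cE_t(\phi):=\exp\Big\{\int_0^t\phi^i_s\dif Y^i_s-\frac12\int_0^t|\phi_s|^2\dif s\Big\}.
\]
The expectation $\mE$ and the norm $\|\cdot\|_{L^p}$ refer \emph{to $\mP$ only}. The norm of $L^q(\mQ)$ is denoted by $\|\cdot\|_q$, and is taken at a fixed point of $\Omega$ if necessary. We write $A=O(\alpha)$ if $\|A\|_q\le C\alpha$ for each $q\in[2,\infty)$ and all small $\e$. The Minkowski and BDG inequalities are used constantly in the form
\[
\|\mE A\|_q\le\mE\|A\|_q,\qquad\Big\|\int_r^s\phi^i_v\dif Y^i_v\Big\|_q^2\le C\int_r^s\|\phi_v\|_q^2\dif v.
\]

\subsection{Three known results}

\noindent(R1) Araki and Yamagami \cite{AY} proved that $A\mapsto(A^*A)^{1/2}$ is $\sqrt2$-Lipschitz for the Hilbert-Schmidt norm. Let $S,S'$ be square integrable random $n\times n$ matrices. Applying this to the operators $y\mapsto S^*y$ and $y\mapsto S'^*y$ from $\mR^n$ to $L^2$, one gets
\[
\big|(\mE SS^*)^{1/2}-(\mE S'S'^*)^{1/2}\big|^2\le2\mE|S-S'|^2.
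\]

\noindent(R2) A $\mW_2$-optimal coupling is concentrated on $\{(x,y):y\in\partial\varphi(x)\}$ for a proper lower semicontinuous convex function $\varphi$ \cite[Theorem 2.12]{Vi}. The envelope $\varphi_1(v):=\inf_x\{\varphi(x)+\frac12|v-x|^2\}$ is convex, its gradient is $1$-Lipschitz, and $\nabla\varphi_1(x+y)=y$ whenever $y\in\partial\varphi(x)$ \cite{Mo}.

\noindent(R3) Suppose that the brackets of continuous vector martingales starting at $0$ converge in probability, at each time, to a continuous deterministic function. Then the martingales converge in law to the Gaussian martingale with that bracket \cite[Theorem 7.1.4]{EK}.

\subsection{Assumptions}

Put $a:=\s_1\s_1^*$.
\begin{itemize}
\item[$(\bH_1)$] The mappings $b_1,\s_1,b_2,\s_2,h$ are Lipschitz continuous, with $\mW_2$ in the measure variable, and $h$ is bounded.
\item[$(\bH_2)$] There is $\lambda>0$ such that $a\ge\lambda I$.
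\item[$(\bH_3)$] The derivatives $\nabla_xb_1,\nabla_xa$ exist and are Lipschitz in $x$, uniformly in $(\mu,z)$.
\item[$(\bH_4)$] There is $\beta>0$ such that for all $\mu,z,z'$
\[
2\langle z-z',b_2(\mu,z)-b_2(\mu,z')\rangle+11|\s_2(\mu,z)-\s_2(\mu,z')|^2\le-\beta|z-z'|^2.
\]
\end{itemize}

\begin{remark}\label{compare}
The assumptions of \cite[Theorem 3.2]{QW} imply these. In the notation of that paper, $(\bH^1_{b_1,\s_1})$, $(\bH^1_{b_2,\s_2})$ and $(\bH_h)$ give $(\bH_1)$. The conditions $(\bH^2_{\s_1})$, $(\bH^3_{b_1,\s_1})$ and $(\bH^{2'}_{b_2,\s_2})$ with $p\ge12$ give $(\bH_2)$, $(\bH_3)$ and $(\bH_4)$, respectively. We drop all differentiability in $z$ and $\mu$, as well as the lower bound on the dissipation rate in terms of the Lipschitz constant.
\end{remark}

\section{Main results}\label{main}

\subsection{The average principle}

By $(\bH_1)$, the system \eqref{sys} has a unique strong solution. For fixed $\mu$, let $P^\mu_u$ be the semigroup of the frozen equation
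\begin{equation}\label{frozen}
\dif\zeta_u=b_2(\mu,\zeta_u)\dif u+\s_2(\mu,\zeta_u)\dif W_u,
\end{equation}
and let $\nu^\mu$ be its invariant probability measure. The semigroup acts on the variable $z$ only. For $g=g(x,\mu,z)$, set $\bar g(x,\mu):=\int g(x,\mu,z)\nu^\mu(\dif z)$ and $\tilde g:=g-\bar g$. With $\bar\s:=\bar a^{1/2}$, the average equation is
\begin{equation}\label{aver}
\dif\bar X_t=\bar b_1(\bar X_t,\bar\mu_t)\dif t+\bar\s(\bar X_t,\bar\mu_t)\dif B_t,\qquad\bar X_0=x_0,
\end{equation}
where $\bar\mu_t$ is the law of $\bar X_t$. Lemma \ref{basic} shows that these objects are well defined. All remainders will be bounded by
\[
\mathcal R_\e(t):=\frac{\e|\ln\e|^{5/2}}{\sqrt{t+\e}}.
\]
Since the coefficients are only Lipschitz in $\mu$, we first need an estimate in $\mW_2$ that is better than $\sqrt\e$.

\begin{theorem}\label{law}
Assume $(\bH_1)$-$(\bH_4)$. Then $\mW_2(\mu^\e_t,\bar\mu_t)\le C\mathcal R_\e(t)$ for all $t\in[0,T]$ and all small $\e$.
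\end{theorem}

\subsection{Expansion and fluctuations for nonlinear filtering}

Let $\Lambda^\e_t:=\cE_t(h(X^\e,\mu^\e,Z^\e))$ and $\bar\Lambda_t:=\cE_t(\bar h(\bar X,\bar\mu))$. For a bounded Borel function $F$ on $\mR^n\times\cP_2(\mR^n)$, set
\[
\pi^\e_t(F):=\frac{\mE[F(X^\e_t,\mu^\e_t)\Lambda^\e_t]}{\mE\Lambda^\e_t},\qquad
\bar\pi_t(F):=\frac{\mE[F(\bar X_t,\bar\mu_t)\bar\Lambda_t]}{\mE\bar\Lambda_t}.
\]
By the Kallianpur-Striebel formula, $\pi^\e_t(F)$ evaluated at $Y=Y^\e$ is the conditional expectation of $F(X^\e_t,\mu^\e_t)$ given $(Y^\e_s)_{s\le t}$. At $Y=Y^\e$, the two functionals are the filters $\pi^{\e,x,\mu}_t$ and $\bar\pi_t$ of \cite{QW}. By the Girsanov theorem,
\[
\mQ^\e:=(\mE\Lambda^\e_T)\,\mQ\quad\text{and}\quad\bar\mQ:=(\mE\bar\Lambda_T)\,\mQ
\]
are the laws of $Y^\e$ and of $V+\int_0^\cdot\bar h(\bar X_s,\bar\mu_s)\dif s$. For given $Y$, let $\Cov_t$ be the covariance under the probability $\bar\Lambda_t\dif\mP/\mE\bar\Lambda_t$, that is, the posterior covariance in the averaged model.

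The fast part enters the error through the stationary autocovariance of $h$ and an initial layer. For $u\ge0$ and $1\le i,j\le l$, define
\[
K^{ij}(x,\mu,u):=\int(h^j\,P^\mu_u\tilde h^i)(x,\mu,z)\,\nu^\mu(\dif z),\qquad k(u):=(P^{\bar\mu_0}_u\tilde h)(x_0,\bar\mu_0,z_0).
\]
Let $\fH:=L^2([0,T]\times\mR_+;\mR^{l\times l})$ and $\bK_t(s,u):=\mathbf 1_{\{s\le t\}}K(\bar X_s,\bar\mu_s,u)$. For $g\in\fH$, set
\[
\cJ^\e(g):=\frac1{\sqrt\e}\int_0^T\!\!\int_0^sg^{ij}\Big(s,\frac{s-v}\e\Big)\dif Y^j_v\dif Y^i_s.
\]
Finally, define the \emph{corrected filter} $\hat\pi^\e$ by
\begin{gather*}
\eta_s:=k\Big(\frac s\e\Big)+\int_0^sK\Big(\bar X_s,\bar\mu_s,\frac{s-v}\e\Big)\dif Y_v,\qquad
\hat\Lambda_t:=\cE_t\big(\bar h(\bar X,\bar\mu)+\eta\big),\\
\hat\pi^\e_t(F):=\frac{\mE[F(\bar X_t,\bar\mu_t)\hat\Lambda_t]}{\mE\hat\Lambda_t}.
\end{gather*}
This is a probability measure built from the $n$-dimensional process $\bar X$. The kernels $K,k$ depend neither on $\e$ nor on the data.

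\begin{theorem}\label{expan}
Assume $(\bH_1)$-$(\bH_4)$ and let $1\le q<\infty$. There are $C,\e_0>0$ such that for $\e\le\e_0$, $t\in[0,T]$ and $\|F\|_{BL}\le1$,
\begin{align}
\Big\|\pi^\e_t(F)-\bar\pi_t(F)-\sqrt\e\,\Cov_t\big(F(\bar X_t,\bar\mu_t),\cJ^\e(\bK_t)\big)\Big\|_{L^q(\mQ^\e)}&\le C\mathcal R_\e(t),\label{exp1}\\
\big\|\pi^\e_t(F)-\hat\pi^\e_t(F)\big\|_{L^q(\mQ^\e)}&\le C\mathcal R_\e(t).\label{exp2}
\end{align}
Moreover, $\|\pi^\e_t(F)-\bar\pi_t(F)\|_{L^q(\mQ^\e)}\le C(\sqrt\e+\mathcal R_\e(t))$.
\end{theorem}

By Remark \ref{compare}, the last assertion already contains \cite[Theorem 3.2]{QW}. To describe the leading term, define an $\fH$-valued functional of $Y$ by
\[
\Xi^F_t(s,u):=\Cov_t\big(F(\bar X_t,\bar\mu_t),\bK_t(s,u)\big).
\]

\begin{theorem}\label{clt}
Assume $(\bH_1)$-$(\bH_4)$. Let $t_1,\dots,t_N\in(0,T]$ and let $F_1,\dots,F_N$ be bounded and Lipschitz. As $\e\to0$, the law under $\mQ^\e$ of
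\[
\Big(Y,\ \big(\e^{-1/2}[\pi^\e_{t_i}(F_i)-\bar\pi_{t_i}(F_i)]\big)_{i\le N}\Big)
\]
converges weakly to the law of $\big(Y,(\cG(\Xi^{F_i}_{t_i}))_{i\le N}\big)$. In the limit, $Y$ has law $\bar\mQ$ and $\cG$ is an isonormal Gaussian process on $\fH$ independent of $Y$. Moreover, for $t\in(0,T]$, bounded Lipschitz $F$ and $1\le q<\infty$,
\begin{equation}\label{mom}
\lim_{\e\to0}\e^{-q/2}\int|\pi^\e_t(F)-\bar\pi_t(F)|^q\dif\mQ^\e=c_q\int\|\Xi^F_t\|^q_\fH\,\dif\bar\mQ,
\end{equation}
where $c_q$ is the $q$-th absolute moment of the standard normal law.
\end{theorem}

\begin{corollary}\label{dich}
Assume $(\bH_1)$-$(\bH_4)$.

(i) If $K(\cdot,\bar\mu_s,u)$ is $\bar\mu_s$-a.e. constant for every $(s,u)\in[0,T]\times\mR_+$, then \eqref{exp2} holds with $\bar\pi_t$ in place of $\hat\pi^\e_t$.

(ii) Otherwise, there are $t\in(0,T]$ and a bounded Lipschitz $F$ for which the limit \eqref{mom} is positive for every $q$.
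\end{corollary}

\begin{remark}
Case (i) occurs whenever $h=h_1(x,\mu)+h_2(\mu,z)$, as in the example of \cite{QW}. The power $\e^1$ in \eqref{exp1} and \eqref{exp2} cannot be raised, by Example \ref{ex}. We do not know whether a logarithmic factor is necessary.
\end{remark}

\subsection{A fast part depending on the slow state}

Now let $b_2,\s_2$ in \eqref{sys} depend on $(X^\e_t,\mu^\e_t,Z^\e_t)$. Then $x$ is a further parameter in \eqref{frozen}, and the definitions above are read with $P^{x,\mu}_u,\nu^{x,\mu}$. Put
\[
\mD(\mu,\mu'):=\sup\{|\mu(f)-\mu'(f)|:\|f\|_{C^4_b}\le1\}\le\mW_2(\mu,\mu').
\]
\begin{itemize}
\item[$(\bH')$] The five coefficients have continuous derivatives in $(x,z)$ of orders $1$ to $5$, bounded uniformly in $(x,\mu,z)$. They are uniformly Lipschitz in $\mu$ for $\mD$. The mappings $b_1,\s_1,h,b_2(\cdot,\cdot,0),\s_2(\cdot,\cdot,0)$ are bounded. Finally, $(\bH_2)$ holds, and $(\bH_4)$ holds uniformly in $x$.
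\end{itemize}

\begin{theorem}\label{coupled}
Under $(\bH')$, Theorems \ref{law}-\ref{clt} and Corollary \ref{dich} hold for this system with two changes. The distance $\mW_2$ is replaced by $\mD$. The class of test functions is defined by the norm $\sup_\mu\|F(\cdot,\mu)\|_{C^4_b}+\sup_x\operatorname{Lip}_\mD F(x,\cdot)$ instead of $\|F\|_{BL}$.
\end{theorem}

\section{Proof of Theorem \ref{law}}\label{pf1}

The proof has three parts: estimates for the frozen and average equations, a Duhamel formula along the fast part, and the passage from test functions to $\mW_2$. The second part is written for the filter, since Section \ref{pf2} needs it in that form.

We drop the index $\e$ from $X,Z,\mu,\Lambda$, and write
\[
h_s:=h(\cdot,\mu_s,\cdot),\qquad\bar h_s:=\bar h(\cdot,\bar\mu_s),\qquad\Delta_s:=\mW_2(\mu_s,\bar\mu_s),\qquad w(x,z):=1+|x|+|z|.
\]
Set $c:=\min\{\beta/4,1\}$ and
\[
L:=|\ln\e|,\qquad\delta:=\frac{\e L}c,\qquad\omega(s):=\frac\delta{\sqrt{s+\delta}},\qquad\vartheta(s):=L\omega(s)+\delta L^{3/2}.
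\]
Take $\e$ so small that $L\ge1$ and $\delta\le1$. Then $\vartheta\le C\mathcal R_\e$ and
\[
e^{-c\delta/\e}=\e\le\delta\le C\omega(s)\le C\sqrt\delta.
\]
Direct integration gives, for $t\in[0,T]$,
\begin{equation}\label{int1}
\int_0^T\vartheta(s)^2\dif s\le C\vartheta(t)^2,\qquad\int_0^t\frac{\vartheta(s)}{\sqrt{t-s}}\dif s\le C\vartheta(t).
\end{equation}
For $t>2\delta$, splitting the integral at $t/2$ gives
\begin{equation}\label{int2}
\int_\delta^{t-\delta}\frac{\omega(s)^j}{t-s}\dif s\le CL\omega(t)^j,\qquad j=1,2.
\end{equation}
By the Gronwall inequality and \eqref{int1}, every bounded measurable $\chi\ge0$ satisfies
\begin{equation}\label{gron}
\chi(t)^2\le C\vartheta(t)^2+C\int_0^t\chi(s)^2\dif s\ \text{ for all }t\quad\Longrightarrow\quad\chi\le C\vartheta.
\end{equation}

\subsection{Some estimates for the frozen and average equations}

The flow $(\mu_t)$ is deterministic. Hence $Z$ is a time-inhomogeneous Markov process which is a functional of $W$ alone. Let $P^\e_{r,s}$ be its transition operators.

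\begin{lemma}\label{basic}
Assume $(\bH_1)$ and $(\bH_4)$.

(i) The measure $\nu^\mu$ exists and is unique. The functions $\bar b_1,\bar\s,\bar h$ and $K(\cdot,\cdot,u)$ are Lipschitz, uniformly in $u$, and $K$ is continuous. Also $\sup_{t\le T}\mE(|X_t|^{12}+|Z_t|^{12}+|\bar X_t|^{12})\le C$.

(ii) Let $\mu$ range over a bounded set, and put $d:=\sup_{r\le v\le s}\mW_2(\mu_v,\mu)$. For a Lipschitz function $g$ on $\mR^m$,
\begin{equation}\label{frz}
\operatorname{Lip}(P^\mu_ug)\le\operatorname{Lip}(g),\qquad|P^\e_{r,s}g-P^\mu_{(s-r)/\e}g|\le C\operatorname{Lip}(g)\,d.
\end{equation}
If $|g(z)-g(z')|\le A(1+|z|+|z'|)|z-z'|$, then
\begin{equation}\label{mix}
|P^\e_{r,s}g(z)-\nu^\mu(g)|\le CA(1+|z|)^2\big(e^{-c(s-r)/\e}+d\big).
\end{equation}
Finally, $|K(x,\mu,u)|+|k(u)|\le Ce^{-cu}$.
\end{lemma}

\begin{proof}
For $2\le p\le12$, the It\^o formula, $(\bH_4)$ with $z'=0$ and the Young inequality give
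\[
\e\frac{\dif}{\dif t}\mE|Z_t|^p\le-\frac\beta2\mE|Z_t|^p+C(1+\|\mu_t\|^p),
\]
and likewise for \eqref{frozen}. Thus $\mE|Z_t|^p\le C(1+\sup_{s\le t}\mE|X_s|^p)$. The BDG and Gronwall inequalities for $X$ then bound the moments of $X$ and $Z$.

Next, let $\zeta,\zeta'$ solve \eqref{frozen} with the same noise and with time-dependent measure arguments at distance at most $d$. In the same way,
\begin{equation}\label{coup}
\|\zeta_u-\zeta'_u\|_{L^2}\le e^{-cu}\|\zeta_0-\zeta'_0\|_{L^2}+Cd.
\end{equation}
This contraction gives $\nu^\mu$, and $\mW_2(\nu^\mu,\nu^{\mu'})\le C\mW_2(\mu,\mu')$ on letting $u\to\infty$. Hence $\bar b_1,\bar h$ are Lipschitz, and so is $\bar\s$ by (R1). In particular \eqref{aver} is well posed and $\bar X$ has all moments.

For a stationary solution of \eqref{frozen}, $K^{ij}(x,\mu,u)$ is the covariance of $h^i(x,\mu,\zeta_u)$ and $h^j(x,\mu,\zeta_0)$. It is therefore continuous in $u$. It is Lipschitz in $(x,\mu)$ by \eqref{coup}, applied to optimally coupled stationary initial values.

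After a time change, \eqref{coup} gives \eqref{frz}. Taking $\zeta'$ stationary and using the Cauchy-Schwarz inequality, we get \eqref{mix}. The same argument with $d=0$ bounds $P^\mu_u\tilde h$, and hence $K$ and $k$.
\end{proof}

\noindent\textbf{Reduction to smooth coefficients.} The law of $(X,Z)$ depends on $\s_1$ only through $a$. So we replace $\s_1$ by $\s:=a^{1/2}$, which is Lipschitz by (R1). Now mollify $b_1,a,h$ in $x$ at scale $\alpha\le1$, and let $\s_\alpha:=a_\alpha^{1/2}$. By (R1), $\s_\alpha$ is Lipschitz uniformly in $\alpha$, and $|\s_\alpha-\s|\le C\alpha$. Moreover,
\[
\s_\alpha\,\partial_{ij}\s_\alpha+\partial_{ij}\s_\alpha\,\s_\alpha=\partial_{ij}a_\alpha-\partial_i\s_\alpha\,\partial_j\s_\alpha-\partial_j\s_\alpha\,\partial_i\s_\alpha.
\]
Since $\s_\alpha\ge\sqrt\lambda I$, we obtain $|\nabla_x^2\s_\alpha|\le C$ uniformly in $\alpha$. By induction, the higher derivatives are bounded for each fixed $\alpha$. The same holds for $\bar\s_\alpha$.

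For fixed $\e$, all the coefficients and the kernels $K,k$ converge uniformly as $\alpha\to0$. So $X,Z,\bar X,\eta,\Lambda,\bar\Lambda$ converge in mean square. By the Fatou lemma, the estimates of Theorem \ref{law} and of Proposition \ref{key} below pass to the limit. In proving them we may therefore assume that $b_1,\s,h,\bar b_1,\bar\s$ are smooth in $x$, with bounded derivatives of every positive order. Our constants will involve only two $x$-derivatives of $b_1,\s,\bar b_1,\bar\s$ and one of $h$.

\medskip
Consider the following operators in $x$:
\[
\cL_s:=b_1^i(x,\mu_s,z)\partial_i+\tfrac12a^{ij}(x,\mu_s,z)\partial_{ij},\qquad
\bar\cL^\mu:=\bar b_1^i(x,\mu)\partial_i+\tfrac12\bar a^{ij}(x,\mu)\partial_{ij}.
\]
Let $\cT^\e_{s,t}$ and $\bar\cT_{s,t}$ be the transition operators generated by $(\bar\cL^{\mu_v})_v$ and $(\bar\cL^{\bar\mu_v})_v$. The next two lemmas are proved in Section \ref{app}.

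\begin{lemma}\label{back}
Let $f$ be smooth with bounded derivatives of all orders $\ge2$. Let $\cT$ be $\cT^\e$ or $\bar\cT$, and put $U_s:=\cT_{s,t}f$ and $N_s:=(\cT_{s,t}|\nabla f|^2)^{1/2}$. Then for $s<t$
\[
|\nabla U_s|\le CN_s,\qquad|\nabla^2U_s|\le\frac{CN_s}{\sqrt{t-s}},\qquad|\nabla^3U_s(x)|\le\frac{C(1+|x|)N_s(x)}{t-s}.
\]
\end{lemma}

\begin{lemma}\label{forw}
Let $\phi$ be a smooth function on $\mR^n$ with derivatives of polynomial growth, which may depend measurably on $W$. Then for $0<v\le T$ and $q\ge2$
\[
\mE\big\|\mE[\Lambda_v\,\partial_i\phi(X_v)\mid W]\big\|_q\le Cv^{-1/2}\|\phi(X_v)\|_{L^{12/11}}.
\]
\end{lemma}

\subsection{A Duhamel formula along the fast part}

Set
\[
\rho_t(\Psi):=\mE[\Psi(X_t,Z_t)\Lambda_t],\qquad\bar\rho_t(G):=\mE[G(\bar X_t)\bar\Lambda_t].
\]
Since $h$ is bounded, we have, uniformly on $\Omega$,
\[
\|\Lambda_t^{\pm1}\|_q+\|\bar\Lambda_t^{\pm1}\|_q\le C,\qquad\|\bar\Lambda_s-\bar\Lambda_r\|_q\le C\sqrt{|s-r|}.
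\]
Hence $\|\rho_t(\Psi)\|_q\le C\mE|\Psi(X_t,Z_t)|$. By the Jensen inequality, $\rho_t(1)^{-1}$ and $\bar\rho_t(1)^{-1}$ are $O(1)$. Taking $h=0$ turns each statement about $\rho_t$ into one about the law of $(X_t,Z_t)$.

\begin{lemma}\label{duh}
Let $\Psi(x,z)$ be a Borel function, smooth in $x$ with $x$-derivatives of polynomial growth, and suppose that $\Psi/w^3$ is bounded. Then for $0\le r\le s\le T$
\begin{equation}\label{mild}
\rho_s(\Psi)=\rho_r(P^\e_{r,s}\Psi)+\int_r^s\rho_v(h^j_v\,P^\e_{v,s}\Psi)\dif Y^j_v+R,
\end{equation}
where
\[
\|R\|_q\le C\int_r^sv^{-1/2}\big\|w(X_v,Z_v)^2\,\nabla_x\Psi(X_v,Z_s)\big\|_{L^{12/11}}\dif v.
\]
In particular, $R=O(\sqrt s-\sqrt r)$ if $|\nabla_x\Psi|\le C$.
\end{lemma}

\begin{proof}
Condition on $W$. Then $\psi:=\Psi(\cdot,Z_s)$ is a fixed function, and $(B,Y)$ is still a Brownian motion. Apply the It\^o formula to $\Lambda_v\psi(X_v)$ on $[r,s]$, and integrate first over $B$ and then over $W$. The $\dif B$ integral disappears, and the stochastic Fubini theorem gives
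\[
\rho_s(\Psi)=\mE[\Lambda_r\Psi(X_r,Z_s)]+\int_r^s\mE[\Lambda_vh^j_v(X_v,Z_v)\Psi(X_v,Z_s)]\dif Y^j_v+R,
\]
with $R=\int_r^s\mE\big[\mE[\Lambda_v(\cL_v\psi)(X_v,Z_v)\mid W]\big]\dif v$. The Markov property of $Z$ turns the first two terms into those of \eqref{mild}. For $R$, write
\begin{equation}\label{div}
\cL_v\psi=\tfrac12\partial_i(a^{ij}\partial_j\psi)+\big(b_1^j-\tfrac12\partial_ia^{ij}\big)\partial_j\psi,
\end{equation}
and note that $|a|+|b_1|+|\nabla_xa|\le Cw^2$. The first term is bounded by Lemma \ref{forw}, and the second one directly.
\end{proof}

\subsection{Convergence in the Wasserstein distance}

The following lemma is a variant of the comparison between $\mW_2^2$ and the second Zolotarev distance due to Bo\l botowski and Bouchitt\'e \cite{BB}. We need in addition that the gradient of the test function is small.

\begin{lemma}\label{pot}
For $\gamma,\gamma'\in\cP_2(\mR^n)$ there is a smooth $f$, with bounded derivatives of all orders $\ge2$, such that for every $\gamma''\in\cP_2(\mR^n)$
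\[
\gamma'(f)-\gamma(f)\ge\tfrac13\mW_2(\gamma,\gamma')^2,\qquad\|\nabla f\|_{L^2(\gamma'')}\le3\mW_2(\gamma,\gamma')+2\mW_2(\gamma,\gamma'').
\]
\end{lemma}

\begin{proof}
We may assume $d:=\mW_2(\gamma,\gamma')>0$. With $\varphi_1$ from (R2), set $f_0(v):=\varphi_1(2v)-|v|^2$. Its Hessian lies between $-2I$ and $2I$, so $\nabla f_0$ is $2$-Lipschitz. For an optimally coupled pair $(x,y)$ we have $\nabla f_0(\frac{x+y}2)=y-x$. Expanding at this midpoint, we get
\[
f_0(y)-f_0(x)\ge\tfrac12|y-x|^2,\qquad|\nabla f_0(x)|\le2|y-x|.
\]
So $\gamma'(f_0)-\gamma(f_0)\ge d^2/2$ and $\|\nabla f_0\|_{L^2(\gamma)}\le2d$. Let $f$ be the mollification of $f_0$ at scale $d/12$. Then $|\nabla f-\nabla f_0|\le d/6$ and $\nabla f$ is $2$-Lipschitz, which gives both claims.
\end{proof}

\begin{lemma}\label{time}
For $0\le r\le s\le T$, we have $\mW_2(\mu_r,\mu_s)\le C(\sqrt s-\sqrt r)$. In particular, this distance is at most $C\omega(s)$ if $s-r\le2\delta$.
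\end{lemma}

\begin{proof}
Let $\kappa:=\max_{r\le v\le s}\mW_2(\mu_r,\mu_v)$ be attained at $s'$, and take $f$ from Lemma \ref{pot} for $(\mu_r,\mu_{s'})$. Lemma \ref{duh} with $h=0$ and $\Psi=f$, together with the H\"older inequality, gives
\[
\tfrac13\kappa^2\le C\int_r^{s'}v^{-1/2}\|\nabla f\|_{L^2(\mu_v)}\dif v\le C(\sqrt s-\sqrt r)\kappa.\qedhere
\]
\end{proof}

\begin{lemma}\label{gen}
Let $U_s,N_s$ be as in Lemma \ref{back}, and put $\Psi_s:=(\cL_s-\bar\cL^{\mu_s})U_s$.

(i) For $0<s<t$, we have $\|\rho_s(\Psi_s)\|_q\le Ct^{-1/2}\|N_s(X_s)\|_{L^2}$.

(ii) For $\delta\le s<t$, put $n_s:=\sup_{s-\delta\le v\le s}\|N_s(X_v)\|_{L^2}$ and $H_{v,s}:=\rho_v(h_vP^\e_{v,s}\Psi_s)$. Then, for $s-\delta\le v\le s$,
\[
\Big\|\rho_s(\Psi_s)-\int_{s-\delta}^sH^j_{r,s}\dif Y^j_r\Big\|_q\le\frac{C\omega(s)n_s}{t-s},\qquad\|H_{v,s}\|_q\le\frac{Cn_s}{\sqrt{t-s}}.
\]
\end{lemma}

\begin{proof}
Put $\tau:=t-s$. By Lemma \ref{back},
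\begin{gather*}
|\Psi_s|\le C\tau^{-1/2}w^2N_s,\qquad|\nabla_x\Psi_s|\le C\tau^{-1}w^3N_s,\\
|\Psi_s(x,z)-\Psi_s(x,z')|\le C\tau^{-1/2}(1+|x|)N_s(x)(1+|z|+|z'|)|z-z'|.
\end{gather*}
The first inequality gives the bound for $H_{v,s}$. It also gives (i) with $\tau^{-1/2}$ in place of $t^{-1/2}$. Writing $\Psi_s$ as in \eqref{div}, with $\tilde a,\tilde b_1$, and using Lemma \ref{forw}, we get (i) with $s^{-1/2}$. Since $\max\{s,\tau\}\ge t/2$, (i) follows.

For (ii), use \eqref{mild} with $r=s-\delta$. The function $\Psi_s(x,\cdot)$ is centered for $\nu^{\mu_s}$. So \eqref{mix} and Lemma \ref{time} give $|P^\e_{r,s}\Psi_s|\le C\tau^{-1/2}\omega(s)w^3N_s$, which bounds the first term of \eqref{mild}. Since $\frac5{12}+\frac12=\frac{11}{12}$, the H\"older inequality and the twelfth moments give
\[
\|R\|_q\le C\tau^{-1}n_s(\sqrt s-\sqrt r)\le C\tau^{-1}n_s\,\omega(s).\qedhere
\]
\end{proof}

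Let $E_t:=[0,t]\setminus[\delta,t-\delta]$, with the convention $[\delta,t-\delta]=\emptyset$ if $t\le2\delta$. Then
\begin{equation}\label{edge}
\int_{E_t}t^{-1/2}\dif s\le C\omega(t).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{law}]
Fix $t>0$, and put $\gamma_s:=\mu_s\cT^\e_{s,t}$ and $\kappa:=\sup_{s\le t}\mW_2(\gamma_0,\gamma_s)<\infty$. Choose $t'\le t$ with $\mW_2(\gamma_0,\gamma_{t'})\ge\kappa/2$, take $f$ from Lemma \ref{pot} for $(\gamma_0,\gamma_{t'})$, and let $U_s:=\cT^\e_{s,t}f$. By the It\^o formula and the backward equation,
\[
\frac{\kappa^2}{12}\le\gamma_{t'}(f)-\gamma_0(f)=\int_0^{t'}\mE\Psi_s(X_s,Z_s)\dif s.
\]
Synchronous coupling shows that $\cT^\e_{s,t}$ is $C$-Lipschitz for $\mW_2$. Hence
\[
\|N_s(X_v)\|_{L^2}=\|\nabla f\|_{L^2(\mu_v\cT^\e_{s,t})}\le5\kappa+C\mW_2(\mu_v,\mu_s).
\]
Thus $\|N_s(X_s)\|_{L^2}\le5\kappa$ and $n_s\le C(\kappa+\omega(s))$. We apply Lemma \ref{gen} with $h=0$, using (i) on $E_t$ and (ii) elsewhere. By \eqref{edge} and \eqref{int2},
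\[
\kappa^2\le CL\omega(t)\kappa+CL\omega(t)^2.
\]
Since $\gamma_t=\mu_t$, we conclude that $\mW_2(\mu_t,\gamma_0)\le\kappa\le CL\omega(t)$.

The measures $\gamma_0$ and $\bar\mu_t$ are the time-$t$ laws of the same Lipschitz SDE with the measure arguments $\mu_\cdot$ and $\bar\mu_\cdot$. So $\mW_2(\gamma_0,\bar\mu_t)^2\le C\int_0^t\Delta_s^2\dif s$, and \eqref{gron} yields
\begin{equation}\label{Delta}
\Delta_t\le C\vartheta(t).
\end{equation}
This proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{expan}}\label{pf2}

We first linearize the corrected likelihood. Then we show that $\rho$ almost solves the equation of the linearized filter, and finally we normalize. In this section $G$ denotes a function on $\mR^n$.

\subsection{Some estimates for the corrected likelihood}

Set
\[
M_t:=\int_0^t\eta^i_s\big(\dif Y^i_s-\bar h^i_s(\bar X_s)\dif s\big),\qquad\Gamma_t:=\bar\Lambda_t(1+M_t),\qquad\check\rho_t(G):=\mE[G(\bar X_t)\Gamma_t].
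\]

\begin{lemma}\label{lik}
Uniformly on $\Omega\times[0,T]$, we have $M_t=O(\sqrt\e)$, $\cJ^\e(\bK_t)=O(1)$, $\hat\Lambda_t=\Gamma_t+O(\e)$ and
\begin{equation}\label{Mt}
M_t=\int_0^tk^i(s/\e)\dif Y^i_s+\sqrt\e\,\cJ^\e(\bK_t)+O(\e).
\end{equation}
Moreover, for bounded Borel $G$ and $U_s:=\bar\cT_{s,t}G$,
\begin{equation}\label{check}
\check\rho_t(G)=U_0(x_0)+\int_0^t\Big(\check\rho_s(\bar h^i_sU_s)+\mE[\bar\Lambda_sU_s(\bar X_s)\eta^i_s]\Big)\dif Y^i_s.
\end{equation}
\end{lemma}

\begin{proof}
Fix the path of $\bar X$. By Lemma \ref{basic}, $\eta_s-k(s/\e)$ is a centered Gaussian vector with variance at most $C\e$, and $\int_0^T|k(s/\e)|^2\dif s\le C\e$. This gives the first two bounds and $\int_0^T|\eta_s|^2\dif s=O(\e)$.

By the Jensen inequality in time, $\exp\{p\int_0^T|\eta_s|^2\dif s\}$ is bounded in $L^1(\mQ)$ for $\e\le\e_0(p)$. Since
\[
\cE_t(\phi)^q=\cE_t(2q\phi)^{1/2}\exp\Big\{\Big(q^2-\frac q2\Big)\int_0^t|\phi_s|^2\dif s\Big\}
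\]
and $\cE(2q\phi)$ is a supermartingale, the Cauchy-Schwarz inequality gives $\hat\Lambda_t=O(1)$. Now $\hat\Lambda_t=\bar\Lambda_te^y$ with $y=M_t-\frac12\int_0^t|\eta_s|^2\dif s$. The inequality $|e^y-1-y|\le y^2(1+e^y)$ yields $\hat\Lambda_t=\Gamma_t+O(\e)$.

By the stochastic Fubini theorem, $\int_0^t\eta^i_s\bar h^i_s(\bar X_s)\dif s$ equals
\[
\int_0^tk^i\Big(\frac s\e\Big)\bar h^i_s(\bar X_s)\dif s+\int_0^t\Big(\int_v^t\bar h^i_s(\bar X_s)K^{ij}\Big(\bar X_s,\bar\mu_s,\frac{s-v}\e\Big)\dif s\Big)\dif Y^j_v.
\]
Both $\dif s$ integrals are bounded by $C\e$, which proves \eqref{Mt}.

Finally, the It\^o formula gives $\Gamma_t=1+\int_0^t(\Gamma_s\bar h^i_s(\bar X_s)+\bar\Lambda_s\eta^i_s)\dif Y^i_s$. Multiply by $G(\bar X_t)$, apply $\mE$ and use the Markov property of $\bar X$ to obtain \eqref{check}.
\end{proof}

\subsection{Comparison of the unnormalized filters}

\begin{lemma}\label{slow}
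Let $G\in C^\infty_b$ with $\|G\|_{BL}\le1$, and let $U_s:=\bar\cT_{s,t}G$. Then $\|U_s\|_{BL}\le C$ and
\[
\rho_t(G)=U_0(x_0)+\int_0^t\rho_s(h^i_sU_s)\dif Y^i_s+O(\vartheta(t)).
\]
\end{lemma}

\begin{proof}
Here $N_s\le1$, so the first claim follows from Lemma \ref{back}. By the It\^o formula for $\Lambda_sU_s(X_s)$, the remainder is
\[
\int_0^t\rho_s\big((\bar\cL^{\mu_s}-\bar\cL^{\bar\mu_s})U_s\big)\dif s+\int_0^t\rho_s(\Psi_s)\dif s.
\]
We have $|(\bar\cL^{\mu_s}-\bar\cL^{\bar\mu_s})U_s|\le C(1+|x|)\Delta_s(t-s)^{-1/2}$. So the first integral is $O(\vartheta(t))$ by \eqref{Delta} and \eqref{int1}. By Lemma \ref{gen}, \eqref{edge} and \eqref{int2}, the second one is $O(L\omega(t))$ plus, if $t>2\delta$,
\[
\int_\delta^{t-\delta}\!\!\int_{s-\delta}^sH^j_{v,s}\dif Y^j_v\dif s=\int_0^{t-\delta}\Big(\int_{v\vee\delta}^{(v+\delta)\wedge(t-\delta)}H^j_{v,s}\dif s\Big)\dif Y^j_v.
\]
In the inner integral $t-s\ge(t-v)/2$, so that integral is $O(\delta(t-v)^{-1/2})$. The whole expression is therefore $O(\delta\sqrt L)$.
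\end{proof}

Fix $q\ge2$, and set
\[
\chi(t):=\sup_{\|G\|_{BL}\le1}\|\rho_t(G)-\check\rho_t(G)\|_q,
\]
with $\chi:=0$ on $(-\infty,0)$. This function is bounded and lower semicontinuous. By mollification, the supremum may be restricted to $G\in C^\infty_b$. The next lemma is where the kernel $K$ appears.

\begin{lemma}\label{sensor}
Let $G\in C^\infty_b$ with $\|G\|_{BL}\le1$, let $s\in[0,T]$, and put $\Psi:=G\,\tilde h^i(\cdot,\mu_s,\cdot)$. Then
\[
\big\|\rho_s(\Psi)-\mE[\bar\Lambda_sG(\bar X_s)\eta^i_s]\big\|_q\le C\big(\vartheta(s)+\chi(s-2\delta)\big).
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $s\le2\delta$, so that $\sqrt\delta\le C\omega(s)$. By \eqref{mild} with $r=0$, \eqref{frz} and Lemma \ref{time},
\[
\rho_s(\Psi)=P^\e_{0,s}\Psi(x_0,z_0)+O(\sqrt\delta)=G(x_0)k^i(s/\e)+O(\sqrt\delta).
\]
The other term has the same expansion, because $\eta_s=k(s/\e)+O(\sqrt\e)$, $\bar\Lambda_s=1+O(\sqrt\delta)$ and $\mE|\bar X_s-x_0|\le C\sqrt\delta$.

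\smallskip
{\bf Step 2.} Let $s>2\delta$. Put $r:=s-\delta$, $r':=s-2\delta$, $u(v):=(s-v)/\e$ and
\[
A:=\int_r^s\bar\rho_{r'}\big(G\,K^{ij}(\cdot,\bar\mu_s,u(v))\big)\dif Y^j_v.
\]
We compare $\rho_s(\Psi)$ with $A$. Since $\Psi$ is centered for $\nu^{\mu_s}$, \eqref{mild}, \eqref{mix} and Lemma \ref{time} give
\[
\rho_s(\Psi)=\int_r^s\rho_v(h^j_vP^\e_{v,s}\Psi)\dif Y^j_v+O(\omega(s)).
\]
Fix $v\in[r,s]$, and let $\Phi^j:=h^j_s\,P^{\mu_s}_{u(v)}\Psi$. This function is smooth in $x$, satisfies $\|\Phi^j\|_{BL}\le C$, and has $\nu^{\mu_s}$-average $G\,K^{ij}(\cdot,\mu_s,u(v))$. We have
\begin{align*}
\rho_v(h^j_vP^\e_{v,s}\Psi)&=\rho_v(\Phi^j)+O(\sqrt\delta)\\
&=\rho_{r'}(P^\e_{r',v}\Phi^j)+O(\sqrt\delta)\\
&=\rho_{r'}\big(G\,K^{ij}(\cdot,\mu_s,u(v))\big)+O(\sqrt\delta).
\end{align*}
The first line follows from \eqref{frz} and Lemma \ref{time}. The second is \eqref{mild} on $[r',v]$, where the stochastic integral is $O(\sqrt\delta)$. The third follows from \eqref{mix}, since $v-r'\ge\delta$.

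Replacing $\mu_s$ by $\bar\mu_s$ in $K$ costs $O(\Delta_s)$. Since $\|GK^{ij}\|_{BL}\le C$ and $M_{r'}=O(\sqrt\e)$, replacing $\rho_{r'}$ by $\bar\rho_{r'}$ costs at most $C(\chi(r')+\sqrt\e)$ in $L^q(\mQ)$. The interval $[r,s]$ has length $\delta$, so
\[
\|\rho_s(\Psi)-A\|_q\le C\omega(s)+C\sqrt\delta\big(\sqrt\delta+\Delta_s+\chi(r')\big)\le C(\vartheta(s)+\chi(r')).
\]

\smallskip
{\bf Step 3.} Still for $s>2\delta$, we compare the other term with $A$. Fix the path of $\bar X$ and put $d:=|\bar X_s-\bar X_{r'}|$. Both $k(s/\e)$ and the part over $[0,r]$ of the integral defining $\eta_s$ are $O(\e)$. Since $K$ is Lipschitz in $x$,
\[
\eta^i_s=\int_r^sK^{ij}(\bar X_{r'},\bar\mu_s,u(v))\dif Y^j_v+O(\e+\sqrt\delta\,d),
\]
and the integral here is $O(\sqrt\e)$. Also $\bar\Lambda_sG(\bar X_s)=\bar\Lambda_{r'}G(\bar X_{r'})+O(\sqrt\delta+d)$. Multiply the two expansions and apply $\mE$. The factor $\bar\Lambda_{r'}G(\bar X_{r'})$ can be moved inside the integral, and $\mE d\le C\sqrt\delta$. So $\mE[\bar\Lambda_sG(\bar X_s)\eta^i_s]=A+O(\delta)$.
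\end{proof}

\begin{proposition}\label{key}
For $\|G\|_{BL}\le1$ and $t\in[0,T]$, we have $\rho_t(G)=\check\rho_t(G)+O(\vartheta(t))$.
\end{proposition}

\begin{proof}
Take $G\in C^\infty_b$, and subtract \eqref{check} from the identity of Lemma \ref{slow}. Since
\[
|h_s-\bar h_s-\tilde h(\cdot,\mu_s,\cdot)|\le C\Delta_s,
\]
the difference of the two integrands is
\[
(\rho_s-\check\rho_s)(\bar h^i_sU_s)+\Big(\rho_s\big(U_s\tilde h^i(\cdot,\mu_s,\cdot)\big)-\mE[\bar\Lambda_sU_s(\bar X_s)\eta^i_s]\Big)+O(\Delta_s).
\]
Here $U_s\in C^\infty_b$ and $\|U_s\|_{BL}+\|\bar h^i_sU_s\|_{BL}\le C$. By Lemma \ref{sensor} and \eqref{Delta}, the $L^q(\mQ)$ norm of this difference is at most $C(\chi(s)+\chi(s-2\delta)+\vartheta(s))$. The BDG inequality and \eqref{int1} give
\[
\chi(t)^2\le C\vartheta(t)^2+C\int_0^t\chi(s)^2\dif s,
\]
and \eqref{gron} applies.
\end{proof}

From now on the coefficients need not be smooth.

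\begin{proof}[\bf Proof of Theorem \ref{expan}]
Since $\dif\mQ^\e/\dif\mQ=\rho_T(1)=O(1)$, it suffices by the H\"older inequality to prove the estimates under $\mQ$. Put $G:=F(\cdot,\bar\mu_t)$. By \eqref{Delta},
\[
\pi^\e_t(F)=\frac{\rho_t(G)}{\rho_t(1)}+O(\vartheta(t)).
\]
Proposition \ref{key} and Lemma \ref{lik} give $\rho_t(G)=\mE[G(\bar X_t)\hat\Lambda_t]+O(\vartheta(t))$, and the same for the function $1$. As $|\hat\pi^\e_t(F)|\le1$, we get $\rho_t(G)-\hat\pi^\e_t(F)\rho_t(1)=O(\vartheta(t))$. Division by $\rho_t(1)$ proves \eqref{exp2}.

In the same way,
\[
\rho_t(G)-\bar\pi_t(F)\rho_t(1)=\mE\big[(G(\bar X_t)-\bar\pi_t(F))\bar\Lambda_tM_t\big]+O(\vartheta(t)).
\]
The expectation is $O(\sqrt\e)$, which proves the last assertion of the theorem. Moreover,
\begin{equation}\label{dens}
\rho_t(1)=\bar\rho_t(1)+O(\sqrt\e+\vartheta(t)).
\end{equation}
Therefore $\pi^\e_t(F)-\bar\pi_t(F)=\Cov_t(G(\bar X_t),M_t)+O(\vartheta(t))$. Now insert \eqref{Mt}. Its first term is constant on $\Omega$ and does not contribute to the covariance. This proves \eqref{exp1}.
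\end{proof}

\section{Proof of Theorem \ref{clt}}\label{pf3}

We begin with deterministic kernels.

\begin{lemma}\label{chaos}
For $g\in\fH$, we have $\|\cJ^\e(g)\|_2\le\|g\|_\fH$. Let $g_1,\dots,g_p\in\fH$, and let $\psi$ be a Borel map from $C([0,T],\mR^l)$ to a Euclidean space. Then under $\mQ$
\[
\big(Y,\psi(Y),\cJ^\e(g_1),\dots,\cJ^\e(g_p)\big)\Longrightarrow\big(Y,\psi(Y),\cG(g_1),\dots,\cG(g_p)\big),
\]
where $\cG$ is isonormal on $\fH$ and independent of $Y$.
\end{lemma}

\begin{proof}
Write $\cJ^\e(g)=\int_0^T\phi^i_s\dif Y^i_s$, where $\phi_s:=\e^{-1/2}\int_0^sg(s,(s-v)/\e)\dif Y_v$. This is a centered Gaussian vector with
\[
\|\phi_s\|_2^2=\int_0^{s/\e}|g(s,u)|^2\dif u,
\]
which gives the first claim. By this bound and linearity, it suffices to treat a single bounded $g$ vanishing for $u>u_0$.

Then $\phi$ has bounded moments, and $\phi_s,\phi_{s'}$ are independent when $|s-s'|>u_0\e$. So $\int_0^t\phi_s\dif s$ and $\int_0^t|\phi_s|^2\dif s$ have variances tending to $0$. They converge in $L^2(\mQ)$ to $0$ and to $\int_0^t\int_0^\infty|g|^2\dif u\dif s$, respectively. Applying (R3) to $(Y,\int_0^\cdot\phi^i\dif Y^i)$ gives the convergence without $\psi$. Since the law of $Y$ does not depend on $\e$, we may add $\psi$ by approximating it in $\mQ$-probability by continuous maps.
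\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{clt}]
Let $(g_j)$ be an orthonormal basis of $\fH$, and let $\Pi_p$ be the projection onto the span of $g_1,\dots,g_p$. By linearity,
\[
\Cov_t\big(F(\bar X_t,\bar\mu_t),\cJ^\e(\Pi_p\bK_t)\big)=\sum_{j\le p}\langle\Xi^F_t,g_j\rangle_\fH\,\cJ^\e(g_j).
\]
By Lemma \ref{chaos}, this converges in law under $\mQ$ to $\cG(\Pi_p\Xi^F_t)$, jointly with $(Y,\bar\rho_T(1))$ and for finitely many $(t,F)$. The Cauchy-Schwarz inequality in $Y$ gives, uniformly in $\e$,
\[
\big\|\Cov_t\big(F(\bar X_t,\bar\mu_t),\cJ^\e(\bK_t-\Pi_p\bK_t)\big)\big\|_1\le C\sup|F|\;\mE\|\bK_t-\Pi_p\bK_t\|_\fH.
\]
The right side tends to $0$ as $p\to\infty$, because $\|\bK_t\|_\fH\le C$. Likewise $\cG(\Pi_p\Xi^F_t)\to\cG(\Xi^F_t)$ in mean square. So the convergence holds without $\Pi_p$.

For $t>0$ we have $\mathcal R_\e(t)=o(\sqrt\e)$. Thus \eqref{exp1}, which was also proved under $\mQ$, gives the same joint limit for $\e^{-1/2}(\pi^\e_t(F)-\bar\pi_t(F))$. By \eqref{dens}, $\dif\mQ^\e/\dif\mQ\to\bar\rho_T(1)=\dif\bar\mQ/\dif\mQ$ in $L^2(\mQ)$. Weighting by these densities proves the convergence under $\mQ^\e$.

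By Theorem \ref{expan}, the rescaled error is bounded in every $L^q(\mQ^\e)$, so its moments converge. Given $Y$, the limit is centered normal with variance $\|\Xi^F_t\|^2_\fH$. This proves \eqref{mom}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{dich}]
In case (i), $\bK_t$ is a deterministic element of $\fH$, and the covariance in \eqref{exp1} vanishes.

In case (ii), choose $t,u_0,i,j$ such that $F:=K^{ij}(\cdot,\bar\mu_t,u_0)$ is not $\bar\mu_t$-a.e. constant. Then $t>0$. The posterior probability is equivalent to $\mP$, so the $(i,j)$ entry of $\Xi^F_t(t,u_0)$ is a positive variance. By dominated convergence, $\Xi^F_t$ is continuous on $[0,t]\times\mR_+$. Hence $\|\Xi^F_t\|_\fH>0$ almost surely.
\end{proof}

\section{Proof of Theorem \ref{coupled}}\label{pf4}

Now $Z$ is no longer independent of $B$, and Lemma \ref{forw} is not available. Smoothness takes its place. In this section $\Delta_s:=\mD(\mu_s,\bar\mu_s)$, and $P^\e_{r,s}$ denotes the transition operator of the fast equation with the flow $(\mu_v)$ and with $x$ frozen.

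The proof of Lemma \ref{basic} applies with $\mD$ in place of $\mW_2$, and with $d+|x-x'|$ in place of $d$ in \eqref{coup}. Its bounds are uniform in $x$, because $b_2(\cdot,\cdot,0)$ and $\s_2(\cdot,\cdot,0)$ are bounded. Since $b_1,a$ are bounded, the It\^o formula gives
\begin{equation}\label{time2}
\mD(\mu_r,\mu_s)\le C(s-r)\le C(\sqrt s-\sqrt r).
\end{equation}

\smallskip
{\bf Step 1.} We bound the derivatives of the fast transition operators.

Let $\zeta^{x,z}$ solve the frozen equation from $z$, with any continuous time-dependent measure argument. A derivative $\xi$ of $\zeta^{x,z}$ in $(x,z)$ of order $j\le5$ solves
\[
\dif\xi=(\nabla_zb_2\,\xi+f)\dif u+(\nabla_z\s_2\,\xi+g)\dif W.
\]
Here $|f|+|g|$ is bounded by a constant plus a sum of products of lower derivatives whose orders add up to at most $j$. Differentiating $(\bH_4)$ gives $2\langle\xi,\nabla_zb_2\,\xi\rangle+11|\nabla_z\s_2\,\xi|^2\le-\beta|\xi|^2$. Hence, for $2\le p\le12$,
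\[
\frac{\dif}{\dif u}\mE|\xi|^p\le-\frac\beta2\mE|\xi|^p+C\mE(|f|^p+|g|^p).
\]
By induction on $j$, $\xi$ is bounded in $L^{12/j}$ uniformly in $(u,x,z)$. Thus $P^{x,\mu}_u$ and $P^\e_{r,s}$ are uniformly bounded on $C^j_b(\mR^{n+m})$ for $j\le5$.

Letting $u\to\infty$, we see that averaging maps bounded subsets of $C^5_b$ to bounded subsets of $C^4_b$. So $\bar b_1,\bar a,\bar h$ and $K^{ij}=\overline{h^jP^{x,\mu}_uh^i}-\bar h^i\bar h^j$ are bounded in $C^4_b$, uniformly in $(\mu,u)$. So is $\bar\s$, by $(\bH_2)$. Consequently $\bar\cT_{s,t}$ is uniformly bounded on $C^4_b$.

\smallskip
{\bf Step 2.} We recover the Duhamel formula.

For $\Psi\in C^2_b(\mR^{n+m})$, apply the It\^o formula to $\Lambda_v(P^\e_{v,s}\Psi)(X_v,Z_v)$. By the backward equation, the time derivative cancels the fast generator. So \eqref{mild} holds with
\begin{equation}\label{R2}
R=\int_r^s\rho_v(\cL_vP^\e_{v,s}\Psi)\dif v=O\big((s-r)\|\Psi\|_{C^2_b}\big).
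\end{equation}

\smallskip
{\bf Step 3.} We recover \eqref{Delta} and Lemma \ref{slow}.

Let $\|G\|_{C^4_b}\le1$ and $U_s:=\bar\cT_{s,t}G$. The function $\Psi_s:=(\cL_s-\bar\cL^{\mu_s})U_s$ is centered and bounded in $C^2_b$. For $s\ge\delta$, \eqref{mix}, \eqref{time2} and \eqref{R2} give
\[
\rho_s(\Psi_s)=\int_{s-\delta}^sH^j_{v,s}\dif Y^j_v+O(\delta),\qquad H_{v,s}=O(1).
\]
By the stochastic Fubini theorem, $\int_0^t\rho_s(\Psi_s)\dif s=O(\delta)$. Also $|(\bar\cL^{\mu_s}-\bar\cL^{\bar\mu_s})U_s|\le C\Delta_s$. Therefore
\[
\rho_t(G)=U_0(x_0)+\int_0^t\rho_s(h^i_sU_s)\dif Y^i_s+O\Big(\delta+\int_0^t\Delta_s\dif s\Big).
\]
Take $h=0$ and the supremum over $G$, noting that $U_0(x_0)=\bar\mu_t(G)$. The Gronwall inequality gives $\Delta_t\le C\delta\le C\vartheta(t)$. For general $h$, the remainder above is then $O(\delta)$.

\smallskip
{\bf Step 4.} We conclude.

Replace $\|G\|_{BL}$ by $\|G\|_{C^4_b}$, and $C^\infty_b$ by $C^4_b$, throughout Section \ref{pf2}. Lemma \ref{lik} uses only Lemma \ref{basic}. Lemma \ref{sensor} uses Lemma \ref{basic}, \eqref{time2}, the bound on $\Delta$, and \eqref{mild} with $R=O(\sqrt s-\sqrt r)$ for the functions $\Psi$ and $\Phi^j$. These two functions are bounded in $C^2_b$ by Step 1, so \eqref{R2} applies. The functions $GK^{ij}$, $U_s$ and $\bar h^i_sU_s$, which serve as test functions in Lemma \ref{sensor} and Proposition \ref{key}, are bounded in $C^4_b$ by Step 1. Hence Proposition \ref{key} holds. The deductions of Theorems \ref{expan}, \ref{clt} and Corollary \ref{dich} from it are unchanged, and the function $F$ chosen in the corollary belongs to $C^4_b$.\qed

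\section{An example}\label{exam}

\begin{example}\label{ex}
Let $n=m=l=1$, and consider
\[
\left\{\begin{aligned}
\dif X^\e_t&=\Big(Z^\e_t+\int\sin(y-X^\e_t)\mu^\e_t(\dif y)\Big)\dif t+\sqrt{1+(Z^\e_t)^2}\,\dif B_t,\\
\dif Z^\e_t&=-\e^{-1}Z^\e_t\dif t+\sqrt{2/\e}\,\dif W_t.
\end{aligned}\right.
\]
Let $h(x,\mu,z)=h_0(x,\mu)+h_1(x)\sin z$, with $h_0,h_1$ bounded and Lipschitz. Then $(\bH_1)$-$(\bH_4)$ hold, $\nu^\mu$ is standard normal, $\bar\s=\sqrt2$ and $\bar h=h_0$. The stationary frozen process is Gaussian with correlation $e^{-u}$, which gives
\[
K(x,\mu,u)=e^{-1}h_1(x)^2\sinh(e^{-u}),\qquad k(u)=h_1(x_0)\sin(z_0e^{-u})\,e^{-(1-e^{-2u})/2}.
\]
So the corrected filter is explicit, and the conditional variance in Theorem \ref{clt} is
\[
\|\Xi^F_t\|^2_\fH=\Big(e^{-2}\int_0^1\frac{\sinh^2r}r\dif r\Big)\int_0^t\Cov_t\big(F(\bar X_t,\bar\mu_t),h_1(\bar X_s)^2\big)^2\dif s.
\]
By the Girsanov theorem, $\bar\mu_s$ is equivalent to the Lebesgue measure for $s>0$. By Corollary \ref{dich}, the averaged filter has an error of exact order $\sqrt\e$ for some $t$ and $F$ if and only if $h_1^2$ is not constant.

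Now keep the fast equation, and take $b_1=z$, $\s_1=1$, $h=0$, $x_0=0$ and $z_0=1$. Then $X^\e_t$ is normal with mean $\e(1-e^{-t/\e})$ and variance tending to $t$, while $\bar X=B$ and $K=0$. For $F(x)=\sin x$ and $t>0$,
\[
\pi^\e_t(F)-\hat\pi^\e_t(F)=\pi^\e_t(F)-\bar\pi_t(F)\sim\e\,e^{-t/2}.
\]
Hence \eqref{exp1} and \eqref{exp2} have the optimal order in $\e$, up to the logarithmic factor.
\end{example}

\section{Appendix}\label{app}

We prove Lemmas \ref{back} and \ref{forw} by the method of \cite{Bi,EL}. Consider
\[
\dif\xi_v=b_v(\xi_v)\dif v+\s_v(\xi_v)\dif B_v,\qquad\xi_s=x,\qquad s\le v\le s+\tau\le T.
\]
The coefficients are continuous in $v$ and smooth in $x$, with bounded derivatives of every positive order. We assume that $\s^{-1}$ and the first two derivatives of $b,\s$ are bounded by $C$. Write $\s_{(p)}$ for the columns of $\s$, $(e_j)$ for the canonical basis, and $J:=\nabla_x\xi$.

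Let $\theta_v:=\tau^{-1}\s_v(\xi_v)^{-1}J_ve_j$ and $I^j:=\int_s^{s+\tau}\theta^p_v\dif B^p_v$. Let $D^j\Phi:=\int_s^{s+\tau}\langle D_v\Phi,\theta_v\rangle\dif v$, where $D$ is the Malliavin derivative with respect to $B$. For $\Phi$ in the Malliavin-Sobolev space $\mathbf D^{1,2}$, the duality formula \cite[Section 1.3]{Nu} reads
\begin{equation}\label{dual}
\mE D^j\Phi=\mE[\Phi I^j].
\end{equation}
From $D_r\xi_v=J_vJ_r^{-1}\s_r(\xi_r)$ we get $D^j\xi_v=\frac{v-s}\tau J_ve_j$. The process $A:=D^jJ$ starts at $0$ and solves
\[
\dif A=\big(\nabla b\,A+\nabla^2b(D^j\xi,J)+\theta^p\,\nabla\s_{(p)}J\big)\dif v+\big(\nabla\s_{(p)}A+\nabla^2\s_{(p)}(D^j\xi,J)\big)\dif B^p.
\]
The processes $J$, $J^{-1}$ and $\nabla_xJ$ solve linear equations involving only the first two derivatives of $b,\s$. Also $\int|\theta_v|\dif v\le C\sup_v|J_v|$ and $D^jJ^{-1}=-J^{-1}AJ^{-1}$. By the BDG and Gronwall inequalities, all moments of
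\begin{equation}\label{weights}
\sup_v\big(|J_v|+|J_v^{-1}|+|\nabla_xJ_v|+|D^jJ_v|+|D^jJ_v^{-1}|\big)+\sqrt\tau\,|I^j|
\end{equation}
are bounded. The bounds \emph{do not depend on $x$ or on the size of $b_v(0),\s_v(0)$}.

\begin{proof}[\bf Proof of Lemma \ref{forw}]
Given $W$, the process $X$ on $[0,v]$ has the above form with $\tau=v$, and the bounds for \eqref{weights} are uniform in $W$. Apply \eqref{dual} on the Wiener space of $(B,Y)$ to $\phi(X_v)\Lambda_v(J_v^{-1})_{ji}$, multiplied by an arbitrary smooth cylindrical functional of $Y$, and sum over $j$. Since $D^j[\phi(X_v)](J_v^{-1})_{ji}=\partial_i\phi(X_v)$, we obtain
\[
\mE[\Lambda_v\partial_i\phi(X_v)\mid W]=\mE[\phi(X_v)\Theta\mid W],\qquad\Theta:=\Lambda_v(J_v^{-1})_{ji}I^j-D^j\big[\Lambda_v(J_v^{-1})_{ji}\big].
\]
Here
\[
D^j\Lambda_v=\Lambda_v\int_0^v\big\langle\nabla_xh^p_r(X_r,Z_r),D^jX_r\big\rangle\big(\dif Y^p_r-h^p_r(X_r,Z_r)\dif r\big),
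\]
so that $\|D^j\Lambda_v\|_q\le C\sup_r|J_r|$. By \eqref{weights}, the random variable $\|\Theta\|_q$ has $L^{12}$ norm at most $Cv^{-1/2}$. The Minkowski and H\"older inequalities finish the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{back}]
Let $\xi$ be the diffusion with transition operators $\cT$, started from $x$ at time $s$, and let $b,\s$ be its coefficients. The function $U$ is smooth in $x$, with derivatives of polynomial growth, and solves the backward equation.

Let $\phi$ be a smooth field of $i$-linear forms, $i\in\{1,2\}$, with derivatives of polynomial growth. Set $\cS_{s,v}\phi(x):=\mE[\phi(\xi_v)J_v^{\otimes i}]$. With $\tau=v-s$ we have $\partial_{x_j}[\phi(\xi_v)]=D^j[\phi(\xi_v)]$. So \eqref{dual} gives
\[
\partial_j\cS_{s,v}\phi(x)=\mE\big[\phi(\xi_v)\big(J_v^{\otimes i}I^j-D^jJ_v^{\otimes i}+\partial_{x_j}J_v^{\otimes i}\big)\big],
\]
and by \eqref{weights}
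\begin{equation}\label{tensor}
|\nabla\cS_{s,v}\phi(x)|\le C(v-s)^{-1/2}\|\phi(\xi_v)\|_{L^{3/2}}.
\end{equation}
Since $\nabla U_s=\cS_{s,t}\nabla f$, the first two estimates follow.

For the third one, put $r:=(s+t)/2$ and apply the It\^o formula to $\nabla^2U_v(\xi_v)J_v^{\otimes2}$ on $[s,r]$. Compare its drift with the backward equation differentiated twice. All terms cancel except those containing second derivatives of $b,\s$, and we find
\[
\nabla^2U_s=\cS_{s,r}\nabla^2U_r+\int_s^r\cS_{s,v}\phi_v\,\dif v,\qquad
(\phi_v)_{ij}:=\langle\nabla U_v,\partial_{ij}b\rangle+\sum_p\nabla^2U_v\big(\partial_{ij}\s_{(p)},\s_{(p)}\big).
\]
For $v\le r$, the first two estimates and the linear growth of $\s$ give
\[
|\nabla^2U_r|\le C(t-s)^{-1/2}N_r,\qquad|\phi_v(y)|\le C(t-s)^{-1/2}(1+|y|)N_v(y).
\]
By the Markov property, $\|N_v(\xi_v)\|_{L^2}=N_s(x)$. Also $\|1+|\xi_v|\|_{L^6}\le C(1+|x|)$. Hence \eqref{tensor} and the H\"older inequality yield
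\[
|\nabla^3U_s(x)|\le C\big((t-s)^{-1}+1+|x|\big)N_s(x),
\]
which implies the third estimate.
\end{proof}

\end{document}
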